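# The Value of Sharing Prepaid Opportunities in Robust One-way Trading

Claude

*Autonomous unpublished manuscript*

## Abstract

A trader facing a fixed cost per transaction may buy trading opportunities in advance, but forfeits those left unused. We ask how much of this loss is recovered when several lots draw on one prepaid account. Prices lie in $[0,1]$, policies are deterministic, and the lots are sold in $B$ successive rounds of $T$ periods, $w$ lots per round. With an integer number $\nu\ge5$ of opportunities per lot and $T\ge \nu Bw+2$, the minimax regret per lot lies between
$$\frac1e+\frac{\gamma_B}{2e(\nu+2)}\qquad\text{and}\qquad\frac1e+\frac{\gamma_B}{2e(\nu-4)}.$$
For shorter rounds the upper bound still holds and the lower bound falls by at most $1/(T-1)$. The constants $\gamma_B$ do not depend on $w$, and they decrease from $\gamma_1=1$ to $4(1-e^{-1/2})^2\approx0.619$. Thus, for long rounds and to leading order in $1/\nu$, sharing among simultaneous lots gains nothing, while carrying opportunities between rounds saves up to 38% of them. If an opportunity costs $c$ and $c(T-1)>1/2$, the loss per lot from prepaying vanishes as $B\to\infty$. For $w=1$ the total loss is then either bounded or asymptotic to $\kappa(c)\ln B$, and we determine both the case and the constant.

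*Keywords:* One-way trading; Robust optimization; Fixed cost; Prepaid opportunities; Minimax regret

## 1. Introduction

In one-way trading a seller must dispose of a lot by a deadline, knowing only the range of future prices. Splitting the lot into many sales protects against regret, but each sale may carry a fixed cost. Wang, Lan, Cui and Zhou (2023) study this problem, called Problem FC. They bound its minimax regret $D^{FC}$ by the value $D^{PO}$ of Problem PO, in which the trader prepays for a number of trading opportunities and receives no refund.

A prepaid account seldom serves a single lot. A trader may hold several assets, or receive a new lot every month, and an opportunity that one lot does not need is then available to another. This suggests a question: **does sharing the account close the gap between prepaying and paying per transaction?**

When the trading horizon is long, the answer depends on the timing of the lots. Suppose they are sold in $B$ rounds of $T$ periods, with $w$ lots on sale together. If $c(T-1)>1/2$, we prove that the optimal regret per lot under prepayment, fees included, is within $5c$ of
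$$\frac1e+\sqrt{\frac{2\gamma_Bc}{e}}$$
for every $B$ and $w$. The case $B=1$ gives the same expression as $D^{PO}$, however many lots share the account. The limit $B\to\infty$ gives the same expression as $D^{FC}$. So for small fees the number of rounds determines how much of the gap is closed. Under the same condition on $T$, we also find the growth in $B$ of the total loss from prepaying when $w=1$.

Timing matters because an opportunity is freed only when the trader learns that a lot will not need it. The end of a round supplies this information. Within a round, the adversary can withhold it by letting all prices collapse together. The main work is to show that no adaptive reallocation among simultaneous lots escapes this.

Section 2 discusses related work and Section 3 sets up the model. Section 4 gives three preliminary lemmas, Section 5 states the bounds, and Section 6 concludes. Proofs are in the appendices.

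## 2. Literature Review

El-Yaniv et al. (2001) introduced the competitive analysis of one-way trading, including the adversary who raises the price and threatens to drop it to the floor. Wang et al. (2016) solved the problem under the regret criterion, or competitive difference (CD). For prices in $[0,1]$ the value tends to $1/e$ as the horizon grows, the constant also found in robust pricing by Bergemann and Schlag (2008).

The closest works are Wang and Lan (2019, 2022) and Wang et al. (2023). The former show that one lot with $N\le T-1$ opportunities has minimal CD $(N/(N+1))^N$. The latter compare $D^{PO}$ with a numerical lower bound on $D^{FC}$. Dividing a shared account equally and applying these results gives regret $1/e+1/(2e\nu)+O(\nu^{-2})$ per lot. We know of no earlier improvement on this guarantee, and no lower bound that accounts for a shared limit on transactions. Fung (2019) limits the number of transactions in two-way trading, for one asset and under the competitive ratio. Our Lemma 2 adapts the familiar method of equalizing thresholds (see also Lorenz et al., 2009) to a general penalty on the number of sales.

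The idea that a budget spread over many rounds acts like a price underlies approachability (Blackwell, 1956) and budget pacing (Balseiro and Gur, 2019). In stochastic allocation, logarithmic losses appear in Lueker (1998), Jasin (2014), Bray (2019) and Wang and Wang (2022), and bounded losses in Arlotto and Gurvich (2019). Our problem has no randomness, but Lemma 2 converts its case $w=1$ into a stochastic one. Theorem 3 then uses re-solving, as in Jasin (2014), and a martingale multiplier, in the spirit of Brown et al. (2010).

## 3. Problem Description and the Model

### 3.1. Problem Description

There are $B$ successive rounds of $T\ge2$ periods. In each round $w$ divisible lots of size one are on sale, so there are $L=Bw$ lots in all. In every period the adversary reveals a price in $[0,1]$ for each current lot, and the trader then decides how much of each to sell. Every lot must be sold out by the end of its round.

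A *transaction* is a positive sale of one lot in one period. All transactions of a lot except its last are called *partial sales*. The trader has $N\ge L$ opportunities in total, and each transaction uses one. Policies are deterministic and may depend on the whole history.

### 3.2. The Model

The regret on a lot is its highest price during its round minus the revenue obtained from it. Let $R(B,w,N)$ be the infimum over policies of the worst-case total regret, and write $\nu=N/L$.

Suppose that each opportunity costs $c>0$ and that the offline trader pays $c$ once per lot. The minimal CD under prepayment is
$$P(B,w,c)=\min_{N\ge L}\big\{R(B,w,N)+c(N-L)\big\}.$$
In particular $P(1,1,c)=D^{PO}$. The value $D^{FC}$ is the minimax, for one lot, of the regret plus $c$ times the number of partial sales. We have
$$L\,D^{FC}\le P(B,w,c)\le w\,P(B,1,c).\tag{1}$$
For the first inequality, the adversary plays Problem FC separately on each lot, and prepaid fees are at least the fees actually incurred. For the second, the trader divides the account into $w$ equal accounts, each serving one lot per round.

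## 4. Preliminary Analysis

For $a\ge0$ and $y\ge a$, put
$$h_a(y)=\frac{y^2-a^2}{2y},\qquad h_0(y)=\frac y2 .$$
This function is concave, vanishes at $y=a$, and satisfies $\frac12\le h_a'\le1$. Consider
$$z'(q)=e^{-q/2}-h_a(z(q)),\qquad z(0)=a,\qquad 0\le q\le1.\tag{2}$$
Set $z_0=0$, let $z_B$ be the value $z(1)$ when $a=z_{B-1}$, and define
$$\gamma_B=e\,z_B^2/B^2 .$$

**Lemma 1.** *Every solution of (2) satisfies $0\le z'\le1$. Moreover $z_1=e^{-1/2}$, and $\gamma_B$ decreases strictly from $\gamma_1=1$ to $\gamma_\infty=4(1-e^{-1/2})^2$.*

Numerical integration gives $\gamma_2\approx0.87$ and $\gamma_3\approx0.81$.

A *plan* is a vector $k=(k_1,\dots,k_n)$ of positive *tranches* with sum one. Let
$$W_j=\prod_{i\le j}\frac1{1+k_i},\qquad \rho(k)=W_n,\qquad \mu(k)=\sum_{j=1}^{n-1}W_j .$$
With each plan we associate a random variable $J\in\{0,\dots,n-1\}$ such that $\Pr(J\ge j)=W_j$ for $j<n$. Its mean is $\mu(k)$.

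**Lemma 2.** *Consider one lot, with at most $\ell$ partial sales allowed. Let $A_0\le\dots\le A_\ell$, and let the loss be the regret plus $A_j$ when $j$ partial sales are made.*

*(a) For each plan with at most $\ell+1$ tranches, some policy makes at most $n-1$ partial sales and has loss at most $\rho(k)+\mathbb E A_J$ on every price path.*

*(b) Let $\Gamma$ be the infimum of $\rho(k)+\mathbb EA_J$ over these plans. Every policy has worst-case loss at least $\Gamma$ if $\ell<T-1$, and at least $\min\{\Gamma,A_{T-1}\}$ if $\ell=T-1$.*

Define $D(c)=\inf_k\{\rho(k)+c\mu(k)\}$, and call a plan *optimal at $c$* if it attains the infimum. The one-tranche plan shows that $D\le1/2$.

**Lemma 3.** *Let $c>0$.*

*(a) An optimal plan exists, and distinct optimal plans have distinct values of $\mu$. The fees with more than one optimal plan form a discrete subset of $(0,\infty)$.*

*(b) If the optimal plan at $c$ is unique and has at least two tranches, then near $c$ it remains unique and varies smoothly, with $D'=\mu$ and $D''<0$.*

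*(c) If $c(T-1)>1/2$, then $D^{FC}=D(c)$.*

## 5. The Upper and Lower Bounds

### 5.1. Lower bound

**Theorem 1.** *For all $B,w\ge1$ and $N\ge L$,*
$$\frac{R(B,w,N)}{L}\ \ge\ \frac1e+\frac{\gamma_B}{2e(\nu+2)}-\delta,$$
*where $\delta=1/(T-1)$. If $T\ge N+2$, the bound holds with $\delta=0$.*

The adversary quotes prices for all current lots at once, chosen so that no combination of sales can lower a certain potential. In the first period with little or no selling, the potential becomes actual regret, and all prices then fall to zero.

### 5.2. Upper bound

**Theorem 2.** *For all $B,w\ge1$ and $T\ge2$, if $w$ divides $N$ and $\nu>4$, then*
$$\frac{R(B,w,N)}{L}\ \le\ \frac1e+\frac{\gamma_B}{2e(\nu-4)} .$$

The policy behind Theorem 2 never moves an opportunity between simultaneous lots. For integer $\nu$ and $T\ge N+2$, the two theorems give
$$R(B,w,\nu L)\ \ge\ w\,R\big(B,1,(\nu+6)B\big).$$
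So sharing among any number of simultaneous lots is worth at most six opportunities per lot, however large $\nu$ is. Carrying opportunities between rounds instead multiplies the effective size of the account by $1/\gamma_B$, which tends to about $1.61$.

Simultaneous sharing is not entirely worthless. Take $B=1$, $w=2$, $N=3$ and $T\ge3$. Dividing the account gives $\frac12+\frac49\approx0.944$. Alternatively, put $\theta=(2+\sqrt3)/8$. Sell $2-\theta^{-1/2}$ of the first lot whose price reaches $\theta$, and the rest when its price reaches $\sqrt\theta$. Sell the other lot when its price reaches $1/2$, and sell anything left at the deadline. The regret is at most $\max\{2\theta,\frac12+2\sqrt\theta-2\theta\}=2\theta\approx0.933$.

### 5.3. The cost of prepaying

**Corollary 1.** *For all $B,w\ge1$, $T\ge2$ and $c>0$,*
$$-3c-\frac1{T-1}\ \le\ \frac{P(B,w,c)}{L}-\frac1e-\sqrt{\frac{2\gamma_Bc}{e}}\ \le\ 4c .$$

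The left inequality follows from Theorem 1 and $\frac{\gamma_B}{2e(\nu+2)}+c(\nu+2)\ge\sqrt{2\gamma_Bc/e}$. The right one follows from Theorem 2 with $\nu=4+\lceil\sqrt{\gamma_B/(2ec)}\,\rceil$.

For a fixed fee, the next theorem removes the error of order $c$ when there are many rounds.

**Theorem 3.** *Fix $c$ and $T$ with $c(T-1)>1/2$, and let $E_B=P(B,1,c)-B\,D^{FC}$.*

*(a) If $D(c)=1/2$, then $E_B=0$ for all $B$.*

*(b) If more than one plan is optimal at $c$, then $E_B$ is bounded.*

*(c) Otherwise, as $B\to\infty$,*
$$E_B=(\kappa(c)+o(1))\ln B,\qquad \kappa(c)=\frac{\operatorname{Var}J}{2|D''(c)|}>0,$$
*where $J$ is associated with the optimal plan.*

By (1), it follows that $P(B,w,c)/L=D^{FC}+O(\ln B/B)$ uniformly in $w$.

Continue to assume $c(T-1)>1/2$. Then $1/(T-1)<2c$, so the error in Corollary 1 is at most $5c$. Taking $B=w=1$, and then letting $B\to\infty$, gives
$$\Big|D^{PO}-\frac1e-\sqrt{\frac{2c}e}\Big|\le5c,\qquad \Big|D^{FC}-\frac1e-\sqrt{\frac{2\gamma_\infty c}e}\Big|\le5c .$$
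Hence, as $c\to0$ with $c(T-1)>1/2$, the fraction of the gap $D^{PO}-D^{FC}$ closed by sharing tends to
$$\frac{1-\sqrt{\gamma_B}}{1-\sqrt{\gamma_\infty}},$$
uniformly in $B$ and $w$. This is zero for one round, about 32% for two rounds and about 47% for three.

## 6. Conclusions and Extensions

For long rounds and small fees, the values of Problems PO and FC are, to leading order, the two ends of one family indexed by the number of rounds. A trader buying opportunities in bulk should therefore care much more about whether they can be carried forward than about whether they can be used on other current assets.

Several questions remain. The shifts $+2$ and $-4$ in Theorems 1 and 2 have not been optimized, so the lower-order value of simultaneous sharing is undetermined. Theorem 3 does not cover $c(T-1)\le1/2$, where the trader may profit from selling in every period. Lots whose selling windows overlap only in part are also not treated.

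## Appendix A. Proof of Lemma 1

The function $y=z-a$ is positive for $q>0$ and solves
$$y'=e^{-q/2}-y+\frac{y^2}{2(a+y)},\qquad y(0)=0 .$$
For $a=0$ the solution is $qe^{-q/2}$. The last term decreases strictly in $a$, so by comparison $y(q)$ does too for $q>0$. Hence $0\le h_a(z)\le y\le e^{-q/2}$, which gives $0\le z'\le1$.

As $a\to\infty$, $y$ decreases to $2(e^{-q/2}-e^{-q})$, the solution without the last term. Thus $z_B\uparrow\infty$, and the increments $z_B-z_{B-1}$ decrease strictly from $e^{-1/2}$ to $2(e^{-1/2}-e^{-1})$. So do their averages $z_B/B$. ∎

## Appendix B. Proof of Lemma 2

(a) Define thresholds by
$$p_n=\frac1{1+k_n},\qquad p_j=\frac{p_{j+1}+A_j-A_{j-1}}{1+k_j}\quad(1\le j<n).\tag{B.1}$$
Unrolling gives $p_1+A_0=\rho(k)+\mathbb EA_J$. Also, for $0\le j<n$,
$$p_{j+1}+A_j-\sum_{i\le j}p_ik_i\;=\;1+A_{n-1}-\sum_{i\le n}p_ik_i\;=\;p_1+A_0 .\tag{B.2}$$
Sell tranche $j$ in the first period whose price is at least $\max(p_1,\dots,p_j)$, and sell any remainder in period $T$.

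If exactly $j<n$ tranches are triggered, then the highest price is below $p_{j+1}$, the revenue is at least $\sum_{i\le j}p_ik_i$, and there are at most $j$ partial sales. If all are triggered, the highest price is at most one, the revenue is at least $\sum_{i\le n}p_ik_i$, and there are at most $n-1$ partial sales. In both cases (B.2) bounds the loss.

(b) For $q\in(0,1]$, let $\pi_\ell(q)=1/(1+q)$ and, for $j<\ell$,
$$\pi_j(q)=\min\Big\{\frac1{1+q},\ \inf_{0<k<q}\frac{\pi_{j+1}(q-k)+A_{j+1}-A_j}{1+k}\Big\}.$$
These numbers lie in $[0,1]$, and (B.1) shows that $\pi_0(1)+A_0=\Gamma$.

When $j$ partial sales have been made and $q$ remains, the adversary quotes $\pi_j(q)$. Let $H$ be $\pi_j(q)+A_j$ minus the revenue so far. In a period before $T$ there are three possibilities.

- After a partial sale, $H$ has not decreased, by the definition of $\pi_j$.
- After no sale, the adversary quotes zero from then on, and the loss is at least $H$.
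- After a sale of everything, the adversary quotes one. The loss is at least $H$ because $(1+q)\pi_j(q)\le1$.

So the loss is at least $\Gamma$ unless there are $T-1$ partial sales. In that case $\ell=T-1$ and the loss is at least $A_{T-1}$, since regret is nonnegative. ∎

## Appendix C. Proof of Lemma 3

For each $n$, let $D_n(c)$ be the value of the convex program
$$\min_{x\in\mathbb R^n}\ e^{x_n}+c\sum_{j<n}e^{x_j}\quad\text{subject to}\quad\sum_{j=1}^n\big(e^{x_{j-1}-x_j}-1\big)\le1,\qquad x_0=0 .$$
With $x_j=\ln W_j$, this relaxes the problem over plans of $n$ tranches by allowing $k_j=e^{x_{j-1}-x_j}-1$ to be nonpositive.

The objective is strictly convex and its feasible sublevel sets are compact. So there is a unique solution, and the constraint is active there. The Hessian $\mathcal H$ of the Lagrangian is positive definite, and the constraint gradient has a nonzero last coordinate. By the implicit function theorem, the solution is smooth in $c$. Differentiating the optimality conditions gives
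$$D_n'=\mu,\qquad D_n''=-\dot x^{\top}\mathcal H\dot x,$$
where $\dot x=dx/dc$. If $\dot x=0$, then $\nabla\mu$ is a multiple of the constraint gradient. This is impossible for $n\ge2$, because $\nabla\mu$ is nonzero with last coordinate zero. Hence $D_n''<0$ for $n\ge2$.

Suppose that a point with $\sum k_j=1$ has a nonpositive $k_j$. Then two neighbours satisfy $k_ik_{i+1}\le0$. Deleting $x_i$ replaces them by $k_i+k_{i+1}+k_ik_{i+1}$, which preserves feasibility and strictly lowers the objective. By induction on $n$, we get $D=\inf_nD_n$, and such a point never attains $D$.

Every plan has $W_j\ge1/e$, so $\mu\ge(n-1)/e$. Only finitely many $n$ therefore matter in a neighbourhood of any $c>0$. This proves existence and part (b).

Next take an optimal plan, with thresholds (B.1) for $A_j=cj$. Then $p_1=D(c)$ and $\partial p_1/\partial k_j=-W_jp_j$. By optimality, $W_jp_j$ does not depend on $j$. Together with (B.1) this gives, for $j<n$,
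$$p_{j+1}=(1+k_j)p_j-c,\qquad k_{j+1}=k_j-c/p_j .$$
Both right sides increase with $p_j$ and with $k_j$.

Two distinct optimal plans $k,k'$ have the same $p_1$ and different lengths, say $n<n'$. If $k_1\le k_1'$, then $k_j\le k_j'$ for all $j\le n$, contradicting $\sum_{j\le n}k_j'<1$. So $k_j>k_j'$ for all $j\le n$, and hence $\mu(k)<\mu(k')$. Functions $D_n$ that tie for the minimum thus have different slopes, so ties are isolated. This proves (a).

For (c), apply Lemma 2 with $A_j=cj$. Part (a) of that lemma gives $D^{FC}\le D(c)$. Part (b), with $\ell=T-1$, gives $D^{FC}\ge\min\{D(c),c(T-1)\}=D(c)$. ∎

## Appendix D. Proof of Theorem 1

We prove by induction on $B$ that
$$R(B,w,N)\ge\frac Le+\frac{w^2z_B^2}{2(N+2L)}-L\delta ,$$
which is the stated bound. We use the convention $0/0=0$, so the case $B=0$ is trivial. Put $L'=L-w$, $a=wz_{B-1}$ and $h=h_a$. By Lemma 1, $a\le L'$.

**The potential.** At the start of a period of the first round, let $q=(q_1,\dots,q_w)$ be the unsold quantities, $n$ the number of opportunities left, and $\Pi$ the revenue so far. For $0\le\tau\le1$, set
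$$F_q(\tau)=\sum_ie^{(\tau-q_i)/2}\,\mathbf 1\{\tau<q_i\}.$$
Let $Y\ge a$ solve $Y'=h(Y)-F_q$ with $Y(1)=a$. Define
$$Z=Y(0),\qquad M=n+2L'+2\sum_iq_i,\qquad s=\frac ZM,\qquad \Psi=\sum_ie^{-q_i}+\frac{Z^2}{2M}-\Pi .$$
Since $h\ge0$, we have $Z\le a+\sum_iq_i$, so $0\le s\le\frac12$. In the initial state $Y(\tau)=w\,z(1-\tau)$, where $z$ solves (2) from $z_{B-1}$. The initial potential is therefore
$$\Psi_0=\frac we+\frac{w^2z_B^2}{2(N+2L)} .$$

**The prices.** Put
$$G(\tau)=\exp\Big(-\int_0^\tau h'(Y)\Big),\qquad g(\tau)=e^{\tau/2}G(\tau),\qquad\psi(x)=e^{-x/2}\int_0^xg .$$
Then $g(0)=1$, $0<g\le1$, and $g'=(\frac12-h'(Y))g\in[-\frac12,0]$. The adversary quotes
$$\pi_i=e^{-q_i}+s\big(e^{-q_i/2}-\psi'(q_i)\big).$$
Differentiating $\psi$ gives
$$e^{-x/2}-\psi'(x)=e^{-x/2}\int_0^x\Big(\frac g2-g'\Big)=\int_0^xe^{(\tau-x)/2}G\,h'(Y)\,d\tau .\tag{D.1}$$
This lies between $0$ and $xe^{-x/2}\le1-e^{-x}$, so $\pi_i\in[0,1]$.

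We have $(G\,h(Y))'=-G\,h'(Y)F_q$ and $h(Y(1))=0$. Hence the sum of (D.1) over $x=q_1,\dots,q_w$ equals $h(Z)$. Since $s\,h(Z)=(Z^2-a^2)/(2M)$, we obtain
$$\sum_i\pi_i-\Pi+\frac{a^2}{2M}=\Psi .\tag{D.2}$$

**Sales do not lower the potential.** Suppose the trader sells $k_i\in[0,q_i]$ of lot $i$, and mark the new state with tildes. By concavity of $h$,
$$\big(G(\tilde Y-Y)\big)'\le-G\,(F_{\tilde q}-F_q).$$
Integrating over $[0,1]$ gives
$$\tilde Z-Z\ge\sum_i\big(\psi(q_i-k_i)-\psi(q_i)\big).$$
Also
$$\frac{\tilde Z^2}{2\tilde M}\ge s\tilde Z-\frac{s^2\tilde M}2,\qquad \frac{Z^2}{2M}=sZ-\frac{s^2M}2,\qquad M-\tilde M=\sum_{i:\,k_i>0}(1+2k_i).$$
Therefore $\tilde\Psi-\Psi$ is at least a sum of one term for each lot with $k_i>0$. Dropping the index and writing $u=e^{-q/2}$, this term is
$$u^2(e^k-1-k)+s\big[\psi(q-k)-\psi(q)+k\psi'(q)\big]-suk+\frac{s^2}2(1+2k).\tag{D.3}$$

Now $\psi''(x)=\psi(x)/4+e^{-x/2}(g'(x)-g(x))\ge-\frac32e^{-x/2}$. By Taylor's formula, and because $k\le1$, the bracket in (D.3) is at least
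$$-6u\,(e^{k/2}-1-k/2)\ge-uk^2 .$$
So (D.3) is at least
$$\frac{(uk)^2}2\Big(1+\frac k3\Big)-s\,uk\,(1+k)+\frac{s^2}2(1+2k).$$
This quadratic form in $(uk,s)$ is nonnegative, since $(1+k)^2\le(1+k/3)(1+2k)$ for $0\le k\le1$. Thus $\Psi\ge\Psi_0$ throughout.

**Ending the round.** In one of the first $T-1$ periods, the total volume sold is at most $w\delta$. For $\delta=1/(T-1)$ this follows by averaging. For $T\ge N+2$, one of these periods has no sale at all.

After the first such period, the adversary quotes zero for the rest of the round. In terms of the state at the start of that period, the regret in this round is at least $\sum_i\pi_i-\Pi-w\delta$.

The trader enters the later rounds with at most $n$ opportunities, and $n+2L'\le M$. By induction, the worst-case regret in those rounds is at least $L'/e+a^2/(2M)-L'\delta$. By (D.2), the total is at least $\Psi_0+L'/e-L\delta$, as required. ∎

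## Appendix E. Proof of Theorem 2

Dividing the account into $w$ equal parts reduces the claim to $w=1$. Write $V_B(S)=R(B,1,B+S)$, so that $S$ is the number of partial sales allowed. We prove by induction on $B$ that
$$V_B(S)\le\frac Be+\frac{z_B^2}{2(S-3B)}\qquad(S>3B).\tag{E.1}$$
For $B=1$, apply Lemma 2(a) to $N=S+1$ equal tranches. The regret is at most $(1+1/N)^{-N}\le\frac1e(1+\frac1{2N})$, which implies (E.1).

**The plan.** Let $B\ge2$ and $a=z_{B-1}$, so that $a\ge e^{-1/2}>3/5$. Let $z$ solve (2). Starting from $q_0=1$, and as long as $q_j>0$, define
$$M_j=S-j-3(B-1+q_j),\qquad k_{j+1}=\min\Big\{q_j,\ \frac13,\ \frac{e^{q_j/2}z(q_j)}{M_j}\Big\},\qquad q_{j+1}=q_j-k_{j+1}.$$
We have $M_0>0$. If $q_{j+1}>0$, then $M_{j+1}=M_j-1+3k_{j+1}$, and there are two cases. If $k_{j+1}=1/3$, then $M_{j+1}=M_j$. Otherwise $M_j>3a>1$, so $0<M_{j+1}<M_j$.

Every tranche but the last is thus at least $\min\{1/3,a/M_0\}$. The construction therefore ends with a plan of some length $n$. For $j<n$, put
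$$A_j=\frac{a^2}{2\big(S-j-3(B-1)\big)}\le\frac{a^2}{2M_j}.$$
This sequence is positive and increasing. By induction, after $j$ partial sales the later rounds have value at most $(B-1)/e+A_j$.

Take the thresholds (B.1) and set $H_j=p_{j+1}+A_j$. By Lemma 2(a), $V_B(S)\le(B-1)/e+H_0$. So it suffices to prove
$$H_j\le e^{-q_j}+\frac{z(q_j)^2}{2M_j}\qquad(0\le j<n).\tag{E.2}$$

**Backward induction on $j$.** Abbreviate $q=q_j$, $k=k_{j+1}$, $M=M_j$, $\zeta=z(q)$ and $u=e^{-q/2}$. Let $M'=M_{j+1}$ if $j<n-1$, and $M'=M$ if $j=n-1$.

By (B.1), $(1+k)H_j$ equals $H_{j+1}+kA_j$ in the first case and $1+(1+k)A_j$ in the second. In both cases,
$$(1+k)H_j\le e^{k-q}+\frac{z(q-k)^2+ka^2}{2M'} .$$
Put $I=(1+k)\zeta^2-z(q-k)^2-ka^2$. Then (E.2) follows once we show
$$I\ \ge\ 2M'u^2(e^k-1-k)+(1+k)\zeta^2\Big(1-\frac{M'}M\Big).\tag{E.3}$$

Equation (2) gives $(z^2)'=2ze^{-q/2}-z^2+a^2$. Using $0\le z'\le1$ and $\zeta>3/5$, we get
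$$I=\int_0^k\Big(2z(q-t)e^{-(q-t)/2}+\zeta^2-z(q-t)^2\Big)dt\ \ge\ 2u\int_0^k(\zeta-t)\,dt\ \ge\ ku\zeta\Big(2-\frac{5k}3\Big).$$

Since $M'\le M$ and $Muk\le\zeta$, the first term on the right of (E.3) is at most $ku\zeta(1+k/3+k^2)$. The second term vanishes unless $M'<M$. In that case $k=\zeta/(uM)$ and the term equals $ku\zeta(1+k)(1-3k)$. As $k\le1/3$, this expression bounds the second term in both cases.

The two bounds add up to $ku\zeta(2-5k/3-2k^2)\le I$. This proves (E.3). ∎

## Appendix F. Proof of Theorem 3

By (1), $E_B\ge0$, and by Lemma 3(c), $D^{FC}=D(c)$. Part (a) follows from $R(B,1,B)\le B/2$.

For the other parts, apply Lemma 2 with $A_j=V_{t-1}(S-j)$, where $V$ is as in Appendix E and $V_0=0$. For every plan with at most $S+1$ tranches,
$$V_t(S)\le\rho(k)+\mathbb E\,V_{t-1}(S-J).\tag{F.1}$$
Introduce also a *dummy plan*, with $\rho=0$ and $J=T-1$ surely. Lemma 2(b) gives
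$$V_t(S)\ge\inf\big\{\rho+\mathbb E\,V_{t-1}(S-J)\big\},\tag{F.2}$$
where the infimum is over the plans with at most $T$ tranches and the dummy plan, subject to $J\le S$ surely. Throughout, $t$ counts the rounds remaining.

**Upper bounds.** We choose an interval $\mathcal I=[\bar s-\eta,\bar s+\eta]\subset(0,\infty)$. For each $s\in\mathcal I$, we choose a plan, or a lottery over plans, with $\mathbb EJ=s$ and expected $\rho$ equal to $r(s)$.

- In case (b), mix two optimal plans, and let $\bar s$ be the midpoint of their distinct means. Then $r(s)=D(c)-cs$.
- In case (c), let $\bar s=D'(c)$ and use the plan optimal at the fee $\lambda$ with $D'(\lambda)=s$. Then $r(s)=D(\lambda)-\lambda s$ and $r''(s)=1/|D''(\lambda)|$.

In both cases $r(\bar s)+c\bar s=D(c)$, and the number of tranches is bounded by some $\bar n$. Put
$$K=\tfrac12\max_{\mathcal I}r''\cdot\max_{\mathcal I}\operatorname{Var}J .$$
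Then $K=0$ in case (b), and $K\to\kappa(c)$ as $\eta\to0$ in case (c).

Start from $S_B=\lfloor B\bar s\rfloor$. With $t$ rounds left, use the choice for $s_t=S_t/t$, draw $J_t$, and set $S_{t-1}=S_t-J_t$. Stop when $t\le t_0$ or $|s_t-\bar s|>\eta/2$, and let $\tau$ be the number of rounds then left. Take the constant $t_0$ large enough that every plan used is feasible and no step leaves $\mathcal I$.

Until it stops, $s_{t-1}=s_t-(J_t-s_t)/(t-1)$ is a martingale. By Taylor's formula,
$$r(s_t)+(t-1)\,\mathbb E\big[r(s_{t-1})\mid s_t\big]\le t\,r(s_t)+\frac K{t-1} .$$
Iterating (F.1), and using $V_\tau\le\tau/2$ and $r\ge0$, gives
$$V_B(S_B)\le B\,r(s_B)+K(1+\ln B)+\tfrac12\mathbb E\tau .$$

The squared increments before $t$ rounds remain sum to at most $2\bar n^2/t$. For large $B$ we have $|s_B-\bar s|\le\eta/4$, and Azuma's inequality gives
$$\Pr(\tau\ge t)\le2\exp\big(-\eta^2t/(64\bar n^2)\big)\qquad(t>t_0).$$
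So $\mathbb E\tau=O(1)$. Since $B\,r(s_B)+cS_B=B\,D(c)+O(1)$, we obtain $E_B\le K\ln B+O(1)$. This proves (b) and the upper bound in (c).

**Lower bound in (c).** Let $\sigma^2>0$ be the variance of $J$ under the optimal plan. Fix $0<\varepsilon<\min\{1,\sigma^2\}$, and put $\beta=|D''(c)|+\varepsilon$. There exist $\eta\in(0,c)$ and $\theta>0$ such that the following hold whenever $|\lambda-c|\le\eta$.

1. $D(\lambda)\ge D(c)+D'(c)(\lambda-c)-\frac\beta2(\lambda-c)^2$.
2. Each plan in (F.2) has gap $\Delta=\rho+\lambda\mu-D(\lambda)\ge0$.
3. If $\Delta<\theta$, then $\operatorname{Var}J\ge\sigma^2-\varepsilon$.

The first statement follows from Lemma 3(b). The second holds for the dummy plan because $\lambda(T-1)>1/2$ near $c$, and for the other plans by the definition of $D$. For the third, allow tranches of size zero, so that the set of plans in (F.2) becomes compact. By Appendix C, the gap at $\lambda=c$ vanishes only at the optimal plan, and continuity gives the claim.

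Fix any $S$. Iterating (F.2) with tolerance $1/B$ produces a random sequence of plans such that
$$\sum_tJ_t\le S\quad\text{surely},\qquad V_B(S)+1\ge\mathbb E\sum_t\rho_t .$$
Let $\mu_t$ and $v_t$ be the conditional mean and variance of $J_t$. Define a martingale by
$$\lambda_B=c,\qquad\lambda_{t-1}=\lambda_t+\alpha_t(J_t-\mu_t).$$
Here $\alpha_t=1/(\beta t)$ if $t>t_0$ and the martingale has so far stayed within $\eta/2$ of $c$, and $\alpha_t=0$ otherwise. Choose a constant $t_0$ such that
$$\frac{T}{\beta t_0}\le\frac\eta2,\qquad\frac{\sigma^2}{2\beta t_0}\le\theta,\qquad\frac{4T^2}{\eta^2\beta^2t_0}\le\varepsilon .$$
The first condition keeps $\lambda_t$ within $\eta$ of $c$. By the third condition and Kolmogorov's maximal inequality, $\Pr(\alpha_t\ne0)\ge1-\varepsilon$ for every $t>t_0$.

Since $\lambda_0>0$ and $\mathbb E\lambda_0=c$,
$$cS\ \ge\ \mathbb E\Big[\lambda_0\sum_tJ_t\Big]=\sum_t\mathbb E[\lambda_{t-1}J_t]=\sum_t\mathbb E[\lambda_t\mu_t+\alpha_tv_t].$$
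By statement 1 and the orthogonality of martingale increments,
$$\sum_{t=1}^B\mathbb ED(\lambda_t)\ \ge\ B\,D(c)-\frac\beta2\sum_t(t-1)\,\mathbb E[\alpha_t^2v_t]\ \ge\ B\,D(c)-\frac12\sum_t\mathbb E[\alpha_tv_t].$$
Let $\Delta_t=\rho_t+\lambda_t\mu_t-D(\lambda_t)\ge0$. Combining the last two displays gives
$$V_B(S)+cS-B\,D(c)+1\ \ge\ \sum_t\mathbb E\Big[\Delta_t+\frac{\alpha_tv_t}2\Big].$$

When $\alpha_t\ne0$, statement 3 and the second condition on $t_0$ show that the bracket is at least $(\sigma^2-\varepsilon)/(2\beta t)$. The resulting bound does not depend on $S$, so
$$E_B\ \ge\ \frac{(1-\varepsilon)(\sigma^2-\varepsilon)}{2\big(|D''(c)|+\varepsilon\big)}\,\ln B-O(1).$$
Letting $\varepsilon\to0$ completes the proof. ∎
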